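# Sharp Thresholds for the Spectral Method in Joint Community Detection and Orthogonal Group Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint community detection and synchronization asks for both the cluster and the element of $\mathrm O(d)$ attached to each node of a network. Fan, Khoo and Zhao proposed a spectral method for this problem, rounded by a blockwise column-pivoted QR factorization (CPQR). Their guarantee covers two equal clusters, has an unspecified constant, and deteriorates as $d$ grows. We prove a blockwise error bound for any number of clusters of comparable sizes that improves with $d$. We then find the sharp exact recovery threshold of their algorithm for any fixed number of such clusters and any $d$, in a range that includes all assortative networks. With random pivots, the same threshold extends to disassortative networks. For two equal clusters at logarithmic degree, we determine the whole phase diagram of the original algorithm. It shows that greedy pivoting can cost a factor $3+2\sqrt2$ in the tolerated noise.

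## 1 Introduction

Many data sets consist of objects that fall into several classes and are observed in unknown orientations. Examples include projection images in cryo-electron microscopy and collections of shapes in computer vision [3, 11]. Alignments are consistent inside a class and meaningless between classes, so it pays to cluster and align at the same time.

We study the model of [11, 12]. There are $n$ nodes in $K$ clusters, and node $i$ carries an unknown $O_i\in\mathrm O(d)$. Two nodes of the same cluster are joined with probability $p$, and their edge reveals $O_iO_j^\top$. Two nodes of different clusters are joined with probability $q$, and their edge carries a uniformly random orthogonal matrix. The algorithm of Fan, Khoo and Zhao [12] computes the leading eigenvectors of the matrix of measurements and rounds them by a blockwise CPQR. Our aim is to determine exactly when it succeeds.

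### 1.1 Related work and our contributions

The main theorems of [12] treat two equal clusters under the condition
$$\eta:=\frac{\sqrt{(p(1-p)+q)\log(nd)}}{p\sqrt n}\le c_0, \tag{1.1}$$
for a small unspecified $c_0$. They give a blockwise eigenvector error $O(\eta/\sqrt n)$, exact recovery of the clusters, and error $O(\eta)$ for the group elements. The analysis of more clusters and of unequal sizes is left open there. So is the explanation of an experimental finding that (1.1) does not reflect: recovery gets easier as $d$ increases.

Explicit conditions are known for other algorithms when $p=\alpha\log n/n$ and $q=\beta\log n/n$. For fixed $K,d$ and equal sizes, Chen, Cheng and So [5] show that a generalized power method succeeds if
$$\sqrt{2K\beta}<\alpha,\qquad \alpha-\sqrt{2K\beta}\,\log\frac{e\alpha}{\sqrt{2K\beta}}>K. \tag{1.2}$$
A condition of the same form was proved earlier for a semidefinite program over $\mathrm{SO}(d)$ with two clusters [11]. Neither improves as $d$ grows. For two clusters and a finite group, Fan and Zhao [13] found the information-theoretic limit by analyzing the maximum likelihood estimator.

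Our analysis builds on the leave-one-out method of [2, 21] and its block version [15]. In particular, the plan of deriving a sharp threshold from a first-order eigenvector expansion is due to Abbe, Fan, Wang and Zhong [2]. Rounding by CPQR was introduced by Damle, Minden and Ying [7]. Near the threshold it creates a new difficulty: CPQR takes the longest row as its pivot, and that row is atypical.

Our contributions are as follows.

1. We prove a blockwise error bound and a recovery guarantee for all $K$ and $d$ and for unequal sizes. For bounded $K$, the requirement $np^2\gtrsim q\log(nd)$ in (1.1) becomes $np^2\gtrsim q(1+d^{-2}\log n)$.
2. We find the sharp threshold of the unmodified algorithm for fixed $K$ and arbitrary $d$, in a range containing all $q\le p$. A randomly pivoted variant has the same threshold without this restriction. For equal sizes, the critical $\beta$ lies between $d^2(\alpha-K)^2/(2K)$ and $d^2\alpha^2/(2K)$. It is more than $d^2$ times any $\beta$ allowed by (1.2).
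3. For two equal clusters, we find the critical $\beta$ of the unmodified algorithm for every $\alpha>2$ and every $d$.
4. To make the thresholds explicit, we prove a sharp moment inequality for linear functions of a Haar orthogonal matrix.

### 1.2 Organization

Section 2 collects definitions. Sections 3 and 4 describe the model and the algorithm. Section 5 states the theorems and outlines their proofs, and Section 6 lists what remains open. Full proofs are in Appendices A and B.

### 1.3 Notations

We write $L=\log n$ and assume $n\ge3$. The $i$-th block row (of height $d$) of a matrix $X$ is $X_i$. The operator norm is $\|X\|$, and
$$\langle X,X'\rangle=\operatorname{tr}(X^\top X')/d,\qquad |X|=\|X\|_{\mathrm F}/\sqrt d .$$
Thus $|U|=1$ for $U\in\mathrm O(d)$. The symbol $\|\cdot\|_\star$ means $|\cdot|$ if $\star=\mathrm F$ and $\|\cdot\|$ if $\star=\mathrm{op}$. The matrix $E_k\in\mathbb R^{d\times Kd}$ has $I_d$ in its $k$-th block and zeros elsewhere. "W.h.p." means with probability tending to one.

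## 2 Preliminaries

**Definition 2.1 (Polar factor).** If a square matrix has singular value decomposition $B=U\Sigma V^\top$, its polar factor is $\mathcal P(B)=UV^\top$.

In both of our norms, $\mathcal P(B)$ is a nearest orthogonal matrix to $B$ [10].

**Definition 2.2 (Trace generating function).** Throughout, $H$ denotes a Haar distributed element of $\mathrm O(d)$. We set
$$\varphi_d(\theta)=\mathbb E\exp(\theta\operatorname{tr}H/d).$$

The variable $\operatorname{tr}H/d$ is symmetric, is bounded by $1$, and has variance $d^{-2}$. Hence $\varphi_d$ is an even power series with nonnegative coefficients, and for $\theta\ge0$,
$$\frac{\theta^2}{2d^2}\le\varphi_d(\theta)-1\le\frac{\cosh\theta-1}{d^2},\qquad \frac{\theta}{d^2}\le\varphi_d'(\theta)\le\frac{\sinh\theta}{d^2}. \tag{2.1}$$

## 3 Problem setup

The clusters $C_1,\dots,C_K$, with $K\ge2$, have sizes $m_k$, and $\kappa(i)$ is the cluster of node $i$. Put $m=\min_km_k$ and suppose $\max_km_k\le\rho m$.

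The symmetric observation matrix $A\in\mathbb R^{nd\times nd}$ has zero diagonal blocks and independent blocks $A_{ij}$ for $i<j$. If $\kappa(i)=\kappa(j)$, then $A_{ij}=O_iO_j^\top$ with probability $p$. If $\kappa(i)\ne\kappa(j)$, then $A_{ij}$ is Haar distributed with probability $q$. Otherwise $A_{ij}=0$.

Define $\Psi\in\mathbb R^{nd\times Kd}$ by $\Psi_i=m_k^{-1/2}O_iE_k$ for $i\in C_k$. Let $D=\operatorname{diag}(pm_1I_d,\dots,pm_KI_d)$ and $\Delta=A-\mathbb EA$. Then $\Psi^\top\Psi=I$ and
$$A+pI=\Psi D\Psi^\top+\Delta. \tag{3.1}$$
*Exact recovery* means finding the partition up to relabeling. The $O_i$ are identifiable only up to one right factor per cluster.

## 4 Algorithm

We describe the blockwise CPQR through its projectors.

**Algorithm 1.**

1. Compute orthonormal top $Kd$ eigenvectors $\Phi\in\mathbb R^{nd\times Kd}$ of $A$. Set $P_0=0$.
2. For $t=1,\dots,K$, choose a pivot node $j$ by one of two rules.
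   - *Greedy:* $j$ maximizes $|\Phi_j(I-P_{t-1})|$.
   - *Random:* $j$ is drawn with probability proportional to $|\Phi_j(I-P_{t-1})|^2$.

   Let $P_t$ be the orthogonal projector onto a $td$-dimensional space containing the range of $P_{t-1}$ and the rows of $\Phi_j$. Write $\Pi_t=P_t-P_{t-1}=Q_tQ_t^\top$ with $Q_t\in\mathbb R^{Kd\times d}$.
3. Output $\hat\kappa(i)=\arg\max_t|\Phi_i\Pi_t|$ and $\hat O_i=\mathcal P(\Phi_iQ_{\hat\kappa(i)})$.

With greedy pivots, this is the algorithm of [12] without its optional refinement. The random rule is a block form of adaptive sampling [6, 9] and has the same order of cost.

## 5 Analysis

Put $O=\mathcal P(\Psi^\top\Phi)$. We compare the aligned eigenvectors $X=\Phi O^\top$ with $\Psi$ and with the first-order approximation $Y=\Psi+\Delta\Psi D^{-1}$. The errors are measured by
$$\gamma=\frac{\sqrt{mp(1-p)+nq+L}}{mp},\qquad \eta_{\mathrm F}=\frac{\sqrt{mp(1-p)L+nq+mqL/d^2}+L}{mp},$$
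$$\eta_{\mathrm{op}}=\frac{\sqrt{mp(1-p)\log(nd)+nq+mqL/d}+L}{mp}.$$
These satisfy $\gamma\le\eta_{\mathrm F}\le\eta_{\mathrm{op}}$.

### 5.1 Main theorems

In the first two theorems, $n,K,d$ are arbitrary and all constants depend only on $\rho$.

**Theorem 5.1 (Blockwise error bound).** There is $c_0>0$ such that the following hold with probability $1-O(n^{-3})$.

(a) If $mp\ge L$ and $\gamma\le c_0$, then
$$\max_i|X_i-\Psi_i|\lesssim\frac{\eta_{\mathrm F}}{\sqrt m},\qquad \max_i|X_i-Y_i|\lesssim\frac{1+\eta_{\mathrm F}}{\sqrt m\,\log(1/\gamma)}.$$

(b) If $\eta_{\mathrm{op}}\le c_0$, then $\max_i\|X_i-\Psi_i\|\lesssim\eta_{\mathrm{op}}/\sqrt m$.

**Theorem 5.2 (Performance guarantee).** There is $c_1>0$ with the following property. Let $\star\in\{\mathrm F,\mathrm{op}\}$ and suppose $\sqrt K\eta_\star\le c_1$. With probability $1-O(n^{-3})$, Algorithm 1 with greedy pivots achieves exact recovery, and there are $\bar O_k\in\mathrm O(d)$ with
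$$\max_i\|\hat O_i-O_i\bar O_{\kappa(i)}\|_\star\lesssim\sqrt K\eta_\star .$$

The concentration lemmas of [12] assume $p(1-p)+q\gtrsim L/n$. In that range, $\eta_{\mathrm{op}}\lesssim\eta$ for two equal clusters, so the case $\star=\mathrm{op}$ contains both main theorems of [12]. The case $\star=\mathrm F$ gives the gain of $d^2$.

For sharp thresholds, let $n\to\infty$, with $p,q,d$ and the sizes allowed to depend on $n$.

**Assumption 1.** $K$ and $\rho$ are fixed, $mp\ge\log n$, and $nq=o((mp)^2)$.

The condition on $mp$ is essentially necessary for the joint problem. If $\limsup mp/L<1$, then w.h.p. some node has no neighbor in its own cluster, and its group element cannot be estimated. The condition on $q$ is automatic when $q=O(p)$.

With $w_k=(m/m_k)^{3/2}$, define
$$g_{kl}(\theta)=m_kp\,(1-e^{-w_k\theta})-m_lq\,(\varphi_d(w_l\theta)-1),\qquad \Gamma=\min_{k\ne l}\ \sup_{\theta\ge0}g_{kl}(\theta).$$

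**Theorem 5.3 (Sharp threshold).** Let Assumption 1 hold. Suppose that either the pivots are random, or the pivots are greedy with $q\le d^2p$ and $q=O(p)$.

(a) If $\liminf\Gamma/\log n>1$, then w.h.p. Algorithm 1 achieves exact recovery.

(b) If $\limsup\Gamma/\log n<1$, then w.h.p. it does not.

Since $mp\ge\Gamma$, in case (a) every cluster is connected w.h.p. Multiplying measurements along spanning trees then recovers the group elements exactly as well.

**Corollary 5.4 (Equal sizes).** Fix $K$, $d$, $\alpha>K$ and $\beta>0$. Let $m_k=n/K$, $p=\alpha L/n$ and $q=\beta L/n$. Cases (a) and (b) occur for $\beta<\beta_*$ and $\beta>\beta_*$ respectively, where
$$\beta_*=\sup_{\theta>0}\frac{\alpha(1-e^{-\theta})-K}{\varphi_d(\theta)-1},\qquad \frac{d^2(\alpha-K)^2}{2K}\le\beta_*\le\frac{d^2\alpha^2}{2K}.$$
The lower bound is an equality for $d=1$. If instead $d\to\infty$, both pivot rules succeed w.h.p. for every $\alpha>K$ and every $\beta$.

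Condition (1.2) implies $\beta<(\alpha-K)^2/(2K)\le\beta_*/d^2$. So the randomly pivoted method succeeds on a strictly larger region than (1.2) for every $d$. The corollary also explains the dependence on $d$ observed in [12].

When $\beta>d^2\alpha$, the greedy pivot may point in a wrong direction. For two equal clusters we can quantify this exactly. Put $a=\alpha/2$, $b=\beta/2$ and
$$h(t)=t\log(t/a)-t+a,\qquad J_b(s)=\sup_\theta\{\theta s-b(\varphi_d(\theta)-1)\},$$
$$\mathcal B=\{(t,s)\in[0,\infty)^2:\ h(t)+J_b(s)\le1\}.$$
For $\alpha>2$, this is a compact convex subset of $\{t>0\}$. Let $\omega_{\max}$ be the largest polar angle $\arctan(s/t)$ on $\mathcal B$. Let $\omega_{\mathrm{far}}$ be the largest polar angle among the points of $\mathcal B$ farthest from the origin.

**Theorem 5.5 (Phase diagram of greedy pivoting).** Fix $d$, $\alpha>2$ and $\beta>0$. Take two equal clusters with $p=\alpha L/n$ and $q=\beta L/n$, and set
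$$\beta_{\mathrm g}=\sup\{\beta>0:\ \omega_{\mathrm{far}}+\omega_{\max}<\pi/4\}.$$
With greedy pivots, Algorithm 1 achieves exact recovery w.h.p. if $\beta<\beta_{\mathrm g}$, and fails w.h.p. if $\beta>\beta_{\mathrm g}$. Moreover, $\beta_{\mathrm g}=\beta_*$ for $2<\alpha<4$, whereas $\beta_*/\beta_{\mathrm g}\to3+2\sqrt2$ as $\alpha\to\infty$.

### 5.2 The sketch of proof

**Step 1: Linearize the eigenvectors.** We combine leave-one-out with Talagrand's inequality for the norm of a sum. A unit linear functional of a Haar block has variance $d^{-2}$. Talagrand's inequality retains this factor, which the matrix Bernstein inequality does not see.

**Step 2: Locate the rows.** The row $Y_i$ is determined by the sums of $A_{ij}$ over each cluster. We find which values these sums take as $i$ ranges over the nodes. The Haar moment inequality shows that the likeliest large deviations of a sum between clusters are multiples of orthogonal matrices.

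**Step 3: Locate the pivots.** A random pivot is a typical row. A greedy pivot is extreme, but when $q\le d^2p$ its length comes from a high degree inside its own cluster, so its direction is still correct. In general, for two clusters, it rotates the decision boundary by $\omega_{\mathrm{far}}$.

## 6 Discussion and conclusion

We have replaced the sufficient condition of [12] by explicit thresholds, covering several clusters, unequal sizes and growing dimension. These are thresholds of the spectral algorithm, and we do not claim that they are information-theoretic limits for fixed $d$. As $d\to\infty$ at logarithmic degree, they reach the connectivity limit of the joint problem.

Two cases remain open. The first is the exact threshold of greedy pivoting outside the ranges of Theorems 5.3 and 5.5. The second is the regime $nq\asymp(mp)^2$, which matters when $d^2\gtrsim\log n$. In both, Theorem 5.2 gives a sufficient condition but not a sharp constant.

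## Appendix A. Proof of the main theorems

Conjugating $A$ by $\operatorname{diag}(O_1,\dots,O_n)$ multiplies each $\Phi_i$ on the left by an orthogonal matrix. This does not affect pivots or labels, so we assume $O_i=I_d$. The algorithm is also equivariant under a change of orthonormal basis, so we run it on $X$ in place of $\Phi$.

### A.1 Important technical ingredients

The lemmas below are proved in Appendix B.

**Lemma A.1.** With probability $1-O(n^{-3})$, $\|\Delta\|\lesssim\gamma mp$.

**Lemma A.2.** Let $\xi_j$ be independent centered random vectors in a finite-dimensional normed space, with $\|\xi_j\|\le b$. Put $Z=\|\sum_j\xi_j\|$ and $\sigma^2=\sup_f\sum_j\mathbb Ef(\xi_j)^2$, where $f$ ranges over the dual unit ball. For each $\lambda\ge1$, with probability $1-O(n^{-4})$,
$$Z\lesssim e^\lambda(\mathbb EZ+\sigma\sqrt L)+bL/\lambda .$$

**Lemma A.3.** Put $\gamma_{\mathrm F}=\gamma$ and $\gamma_{\mathrm{op}}=\eta_{\mathrm{op}}$. Fix a node $i$, a number $\lambda\ge1$ and $W\in\mathbb R^{nd\times Kd}$, and let $b=\max_j\|W_j\|_\star$. With probability $1-O(n^{-4})$,
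$$\frac{\|\Delta_iW\|_\star}{mp}\lesssim e^\lambda\Big(\gamma_\star b+\frac{\eta_\star\|W\|}{\sqrt m}\Big)+\frac{bL}{\lambda mp}.$$

**Lemma A.4 (Haar moment inequality).** If $V\in\mathbb R^{d\times d}$ and $|V|=1$, then $\mathbb E\langle V,H\rangle^{2k}\le\mathbb E\langle I,H\rangle^{2k}$ for every integer $k\ge1$. Consequently $\mathbb Ee^{\theta\langle V,H\rangle}\le\varphi_d(\theta)$. The last inequality is strict if $\theta\ne0$ and $V\notin\mathrm O(d)$.

Call a run *$\epsilon$-accurate through step $t$* if the clusters can be numbered so that $\|E_k(I-P_k)\|_\star\le\epsilon$ for all $k\le t$. This inequality holds whenever the $k$-th pivot $j$ satisfies $\|\sqrt{m_k}X_j-E_k\|_\star\le\epsilon$. Write $\bar P_t=\sum_{k\le t}E_k^\top E_k$.

**Lemma A.5.** Such a run satisfies $\|P_t-\bar P_t\|_\star\le\sqrt{2t}\,\epsilon$, and $\|\Pi_k-E_k^\top E_k\|_\star\le3\sqrt K\epsilon$ for $k\le t$.

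The last two lemmas require Assumption 1. For $i\in C_k$, put $S_{il}=\sum_{j\in C_l}A_{ij}$. Then $S_{ik}=T_iI_d$, where $T_i$ is the degree of $i$ inside $C_k$. For $\boldsymbol\theta\in\mathbb R^K$, define
$$\nu=mp+\frac{\sqrt{mqL}}d,\qquad \chi_k(\boldsymbol\theta)=m_kp(e^{\theta_k}-1)+\sum_{l\ne k}m_lq(\varphi_d(\theta_l)-1).$$
Given a constant $B$, call $\boldsymbol\theta$ *admissible for $k$* if $\|\boldsymbol\theta\|_\infty\le BL/\nu$ and $\theta_l\ge0$ for $l\ne k$. In asymptotic statements, $O(\cdot)$ and $o(\cdot)$ bounds on random quantities hold w.h.p., uniformly over nodes, and in the norm $|\cdot|$.

**Lemma A.6 (Bounds for all nodes).**

(i) $S_{il}=O(\nu)$ for all $i,l$.

(ii) If $\sqrt{mqL}/d=o(mp)$, then $S_{il}=o(mp)$ for all $i$ and $l\ne\kappa(i)$.

(iii) For fixed $B$, simultaneously for all $k$, $i\in C_k$ and admissible $\boldsymbol\theta$,
$$\theta_kT_i+\sum_{l\ne k}\theta_l|S_{il}|\le L+\chi_k(\boldsymbol\theta)+o(L).$$

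**Lemma A.7 (Existence of extreme nodes).** Fix $B$, $\epsilon>0$ and $k\ne l$. Let $U\in\mathrm O(d)$ and $\boldsymbol\theta$ be deterministic, with $\boldsymbol\theta$ admissible for $k$ and supported on $\{k,l\}$. Put $\bar T=m_kpe^{\theta_k}$ and $\bar S=m_lq\varphi_d'(\theta_l)$. Suppose
$$\theta_k\bar T+\theta_l\bar S-\chi_k(\boldsymbol\theta)\le(1-\epsilon)L. \tag{A.1}$$
Then w.h.p. some $i\in C_k$ has $T_i=\bar T+o(\nu)$, $S_{il}=\bar SU+o(\nu)$, and $S_{il'}=o(\nu)$ for $l'\ne k,l$.

### A.2 Proof of Theorem 5.1

Take $\star=\mathrm F$ in (a) and $\star=\mathrm{op}$ in (b). Work on the event of Lemma A.1, with $c_0$ so small that $\|\Delta\|\le mp/10$. By (3.1) and Weyl's inequality, $(A+pI)\Phi=\Phi\Lambda$ with the spectrum of $\Lambda$ in $[0.9mp,(\rho+0.1)mp]$. All other eigenvalues of $A+pI$ have modulus at most $0.1mp$.

Put $\Omega=\Phi\Phi^\top$ and $\mu=\max_j\|\Phi_j\|_\star+m^{-1/2}$. The Davis–Kahan theorem [8] gives $\|\Omega\Psi-\Psi\|\lesssim\gamma$. The singular values of $\Psi^\top\Phi$ are therefore $1-O(\gamma^2)$, and $\|\Psi^\top\Phi-O\|\lesssim\gamma$. It follows that
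$$\|X-\Psi\|\lesssim\gamma,\qquad \|X_i-(\Omega\Psi)_i\|_\star\lesssim\gamma\mu. \tag{A.2}$$
Since $\Omega$ commutes with $A+pI$ and $YD=(A+pI)\Psi$,
$$(\Omega\Psi-Y)D=\Psi D\Psi^\top(\Omega\Psi-\Psi)-\Omega\Delta\Psi+\Delta(\Omega\Psi-\Psi). \tag{A.3}$$
The $i$-th block rows of the first two terms have norm $O(\gamma mp\,\mu)$.

For the third term, let $\Delta^{(i)}$ be $\Delta$ with block row and column $i$ set to zero, so that $\|\Delta^{(i)}\|\le\|\Delta\|$. Let $\Omega^{(i)}$ project onto the top $Kd$ eigenvectors of $A^{(i)}=\Psi D\Psi^\top+\Delta^{(i)}$. The matrix $Z=(I-\Omega^{(i)})\Phi$ satisfies
$$Z\Lambda-A^{(i)}Z=(I-\Omega^{(i)})(\Delta-\Delta^{(i)})\Phi,$$
and $\|A^{(i)}Z\|_\star\le0.1mp\|Z\|_\star$. Hence
$$0.8mp\,\|Z\|_\star\le\|\Delta_i\Phi\|_\star+\|\Delta\|\,\|\Phi_i\|_\star\lesssim mp\,\mu,$$
where we used $\Delta_i\Phi=\Phi_i\Lambda-\Psi_iD\Psi^\top\Phi$. Thus $\|\Omega-\Omega^{(i)}\|_\star\le\sqrt2\|Z\|_\star\lesssim\mu$.

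The matrix $W=\Omega^{(i)}\Psi-\Psi$ is independent of $\Delta_i$. It satisfies $\|W\|\lesssim\gamma$ by Davis–Kahan, and $\max_j\|W_j\|_\star\lesssim\mu$ by the last bound. Also,
$$\|\Delta_i(\Omega\Psi-\Psi)\|_\star\le\|\Delta_iW\|_\star+O(\gamma mp\,\mu).$$
Apply Lemma A.3 conditionally on $\Delta^{(i)}$ and take a union bound over $i$. With (A.2) and (A.3), for any given $\lambda\ge1$ we obtain
$$\max_i\|X_i-Y_i\|_\star\lesssim\delta_\lambda\Big(\mu+\frac{\eta_\star}{\sqrt m}\Big),\qquad \delta_\lambda=e^\lambda\gamma_\star+\frac L{\lambda mp}. \tag{A.4}$$

Lemma A.3 with $W=\Psi$ and $\lambda=1$ gives $\max_i\|Y_i-\Psi_i\|_\star\lesssim\eta_\star/\sqrt m$. If $\delta_\lambda$ is small, the triangle inequality and (A.4) therefore give $\mu\le C(1+\eta_\star)/\sqrt m+\mu/2$. This means
$$\mu\lesssim(1+\eta_\star)/\sqrt m. \tag{A.5}$$

For (b), take $\lambda=1$. Then $\delta_1\lesssim\eta_{\mathrm{op}}\le c_0$, and the claim follows from (A.4) and (A.5).

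For (a), first take $\lambda=\frac12\log(1/\gamma)$, so that $\delta_\lambda\lesssim1/\log(1/\gamma)$. This gives (A.5) and the second claim. Then use (A.4) again with $\lambda=1$. Since $\delta_1\lesssim\min(1,\eta_{\mathrm F})$, the first claim follows. ∎

### A.3 Proof of Theorem 5.2

Theorem 5.1 gives $\|\sqrt{m_k}X_i-E_k\|_\star\le\epsilon$ for all $k$ and $i\in C_k$, with $\epsilon\lesssim\eta_\star$. For either choice of $\star$, the same bound holds in $|\cdot|$.

Suppose the first $t<K$ pivots lie in distinct clusters, numbered $1,\dots,t$. By Lemma A.5, for $i\in C_k$,
$$\big|\sqrt{m_k}X_i(I-P_t)-\mathbf 1_{k>t}E_k\big|\le(1+\sqrt{2K})\epsilon<\frac1{2\sqrt\rho}$$
if $c_1$ is small. The residual of $X_i$ is thus below $1/(2\sqrt{\rho m})$ when $k\le t$, and above it when $k>t$. So the next pivot lies in a new cluster. By induction, the whole run is $\epsilon$-accurate.

Lemma A.5 now gives $|\sqrt{m_k}X_i\Pi_l-\mathbf 1_{k=l}E_k|\le4\sqrt K\epsilon<1/2$ for $i\in C_k$. This proves exact recovery.

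Finally, put $B_k=E_kQ_k$ and $\bar O_k=\mathcal P(B_k)$. The singular values of $B_k$ lie in $[0,1]$, so
$$\|B_k-\bar O_k\|_\star\le\|I-E_k\Pi_kE_k^\top\|_\star\le3\sqrt K\epsilon .$$
Since $\hat O_i$ is a nearest orthogonal matrix to $\sqrt{m_k}X_iQ_k$,
$$\|\hat O_i-\bar O_k\|_\star\le2\|\sqrt{m_k}X_iQ_k-\bar O_k\|_\star\le8\sqrt K\epsilon.\qquad∎$$

### A.4 Proof of Theorem 5.3

It suffices to prove each claim along a further subsequence of any given subsequence. Assumption 1 gives $\gamma\to0$ and $(1+\eta_{\mathrm F})mp\lesssim\nu$. The $l$-th block of $Y_i$ is $(S_{il}+p\mathbf 1_{l=\kappa(i)}I)/(pm_l^{3/2})$. So by Theorem 5.1(a), the rescaled rows $x_i=pm^{3/2}X_i/\nu$ satisfy, for $i\in C_k$,
$$x_i=\tau_iE_k+z_i+o(1),\qquad \tau_i=\frac{w_kT_i}\nu,\quad z_i=\frac1\nu\sum_{l\ne k}w_lS_{il}E_l. \tag{A.6}$$
By Lemma A.6(i), $\tau_i$ and $z_i$ are $O(1)$. We first show that w.h.p. the run is $o(1)$-accurate in $|\cdot|$.

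**Random pivots.** Call $j$ bad if $|X_j-\Psi_j|>\sqrt\gamma\,|\Psi_j|$. By (A.2),
$$\sum_{j\text{ bad}}|X_j|^2\le4\gamma^{-1}|X-\Psi|^2=O(\gamma).$$
Suppose the run is $\sqrt\gamma$-accurate through step $t<K$. A node of $C_1\cup\dots\cup C_t$ that is not bad has residual at most $2\sqrt\gamma|\Psi_j|$. These nodes and the bad ones therefore have total sampling weight $O(\gamma)$. The weight of all nodes is $|X(I-P_t)|^2=K-t\ge1$. With probability $1-O(\gamma)$, the next pivot is not bad and lies in a new cluster, which continues the induction.

**Greedy pivots.** If $mp/L\to\infty$, then $\eta_{\mathrm F}\to0$ because $q=O(p)$, and Appendix A.3 gives accuracy. So assume $mp\asymp\nu\asymp L$. We may also assume that $d$ is constant or that $d\to\infty$. In the latter case $z_i=o(1)$ by Lemma A.6(ii).

Suppose the run is $o(1)$-accurate through step $t<K$. In both cases, (A.6) and Lemma A.5 give
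$$x_i(P_t-\bar P_t)=o(1)\quad\text{for all }i. \tag{A.7}$$
Hence the residual of $x_i$ is $r_i/\nu+o(1)$, where $r_i^2=\sum_{l>t}w_l^2|S_{il}|^2$.

Let $k_0>t$ index a smallest remaining cluster. Put $a_0=m_{k_0}p/L$, and let $\theta>0$ solve $a_0(\theta e^\theta-e^\theta+1)=1$. Both $a_0$ and $\theta$ are of order one. Apply Lemma A.7 with $\theta_{k_0}$ arbitrarily close to $\theta$ from below and all other coordinates zero. There are only finitely many possible $k_0$, so its randomness is harmless. The next pivot $j$, say $j\in C_k$, then satisfies
$$r_j\ge w_{k_0}a_0e^\theta L-o(L).$$

Set $u_l=w_l|S_{jl}|/r_j$ for $l>t$ and $u_l=0$ otherwise. Then $u$ is a unit vector. Put $\theta_l=\theta u_lw_l/w_{k_0}$. By the choice of $k_0$, we have $m_l\theta_l^s\le m_{k_0}(\theta u_l)^s$ for all $l$ and all integers $s\ge1$. By (2.1) and $q\le d^2p$, comparison of power series gives
$$\chi_k(\boldsymbol\theta)\le m_kp(e^{\theta_k}-1)+\sum_{l\ne k}m_lp(\cosh\theta_l-1)\le a_0L\big[e^\theta-1-\theta(1-u_k)\big].$$
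Lemma A.6(iii) and the equation for $\theta$ now yield
$$a_0\theta e^\theta-o(1)\le\frac{\theta r_j}{w_{k_0}L}\le a_0\theta e^\theta-a_0\theta(1-u_k)+o(1).$$
So $u_k=1-o(1)$. In particular $k>t$, and $x_j=x_j\bar P_t+\tau_jE_k+o(1)$ with $\tau_j\gtrsim1$. Multiply this identity by $I-P_{t+1}$, which annihilates both $x_j$ and $x_jP_t$. By (A.7), we get $E_k(I-P_{t+1})=o(1)$. This completes the induction.

For both rules, Lemma A.5 gives, after numbering the clusters suitably,
$$\Pi_l=E_l^\top E_l+o(1)\quad\text{for all }l. \tag{A.8}$$

**Proof of (a).** For $i\in C_k$ and $l\ne k$, (A.6) and (A.8) give
$$|x_i\Pi_k|\ge\langle x_i,E_k\Pi_k\rangle=\tau_i+o(1),\qquad |x_i\Pi_l|\le|z_i|+o(1).$$
It suffices to bound $\tau_i-|z_i|$ below by a positive constant.

Fix $k$, let $l$ index a smallest cluster other than $C_k$, and write $g=g_{kl}$. There are a constant $\epsilon\in(0,1/2]$ and a number $\theta'$ with $g(\theta')\ge(1+2\epsilon)L$. By (2.1), $g(\theta)\le m_kpw_k\theta-m_lqw_l^2\theta^2/(2d^2)$. Maximizing this quadratic shows that $mqL/d^2\lesssim(mp)^2$, so $\nu\asymp mp$.

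We claim that $\theta=\min(\theta',ML/(mp))$ satisfies $g(\theta)\ge(1+\epsilon)L$ for a large constant $M$. Put $f(\theta)=m_kp(1-e^{-w_k\theta})$ and $r=f(\theta)/f(\theta')$. Concavity gives $r\ge\theta/\theta'$. Since $f-g$ is an even power series with nonnegative coefficients and no constant term, $(f-g)(\theta)\le r^2(f-g)(\theta')$. Therefore
$$g(\theta)\ge r^2g(\theta')+(1-r)f(\theta).$$
If $r\ge1-\epsilon/4$, the first term proves the claim. Otherwise $\theta=ML/(mp)$ and $e^{-w_k\theta}\ge1-r>\epsilon/4$. Using $1-e^{-x}\ge xe^{-x}$, the second term is at least $w_kM\epsilon^2L/16$, which exceeds $2L$ for large $M$.

For $i\in C_k$, choose a nonnegative unit vector $(u_{l'})_{l'\ne k}$ with $\sum u_{l'}w_{l'}|S_{il'}|=\nu|z_i|$. Put $\theta_k=-w_k\theta$ and $\theta_{l'}=u_{l'}w_{l'}\theta$. This vector is admissible. Since $m_{l'}w_{l'}^s\le m_lw_l^s$ for $s\ge2$, comparison of power series gives $\chi_k(\boldsymbol\theta)\le-g(\theta)$. By Lemma A.6(iii),
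$$\theta\nu(|z_i|-\tau_i)\le L-g(\theta)+o(L)\le-\epsilon L/2 .$$
As $\theta\nu=O(L)$, this proves (a).

**Proof of (b).** Choose $k\ne l$ and a constant $\epsilon>0$ such that $g=g_{kl}\le(1-2\epsilon)L$ on $[0,\infty)$.

First, $mqL/d^2\gtrsim(mp)^2$. Otherwise, along a subsequence, (2.1) and $mp\ge L$ would give $g(ML/(mp))\ge(1-e^{-w_kM}-o(1))L$ for every constant $M$, a contradiction. Thus $\nu^2\asymp mqL/d^2$.

We have $g'(0)>0$, and (2.1) gives $-g'(\theta)\ge w_l^2mq\theta/d^2-\rho mp$. So for each $c\in(0,1]$, there is $\theta\in(0,BL/\nu]$ with $-g'(\theta)=c\nu$, where $B$ does not depend on $c$.

In Lemma A.7, take $\theta_k=-w_k\theta$, $\theta_l=w_l\theta$ and $U=I$. Then $w_l\bar S-w_k\bar T=c\nu$. The left side of (A.1) equals $g(\theta)+c\nu\theta$, which is at most $(1-\epsilon)L$ for a small constant $c$. Hence some $i\in C_k$ has
$$x_i=\tau E_k+(\tau+c)E_l+o(1),\qquad 0\le\tau=O(1).$$
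By (A.8), this node does not receive the label $k$. On the other hand, (A.2) gives a node $i'\in C_k$ with $\sqrt{m_k}X_{i'}=E_k+o(1)$, and $i'$ does receive the label $k$. So $C_k$ is split. ∎

### A.5 Proof of Corollary 5.4

Here $K\Gamma/L=\sup_{\theta\ge0}\{\alpha(1-e^{-\theta})-\beta(\varphi_d(\theta)-1)\}$, and the supremum is attained. This gives the formula for $\beta_*$.

For $d=1$, we have $\varphi_1=\cosh$, and the supremum equals $\alpha+\beta-\sqrt{\beta^2+2\alpha\beta}$. It exceeds $K$ exactly when $2K\beta<(\alpha-K)^2$. By (2.1), for general $d$ the value of $\beta_*$ is at least $d^2$ times its value at $d=1$. Also by (2.1),
$$\beta_*\le\sup_{\theta>0}\frac{2d^2(\alpha\theta-K)}{\theta^2}=\frac{d^2\alpha^2}{2K}.$$
If $d\to\infty$, then $\Gamma/L\to\alpha/K>1$, and eventually $q\le d^2p$. ∎

### A.6 Proof of Theorem 5.5

By (A.6), after rescaling, the rows are $[S_{i1},S_{i2}]/L+o(1)$. For a node $i$, let $v_i=(T_i,S_{il})/L$, where $l\ne\kappa(i)$.

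**The rows.** Let $\mathcal K$ be the closed set of $(t,S)\in\mathbb R\times\mathbb R^{d\times d}$ such that
$$\theta t+\langle M,S\rangle-a(e^\theta-1)-b\big(\mathbb Ee^{\langle M,H\rangle}-1\big)\le1$$
for all $\theta\in\mathbb R$ and $M\in\mathbb R^{d\times d}$. By the Chernoff bound, $v_i$ violates one given inequality by a margin $\epsilon$ with probability $O(n^{-1-\epsilon})$. The $v_i$ are bounded w.h.p., and any compact set disjoint from $\mathcal K$ is covered by finitely many such violation sets. So all $v_i$ lie within $o(1)$ of $\mathcal K$.

Taking $M$ proportional to $S$ and applying Lemma A.4 shows that $(t,|S|)\in\mathcal B$ for all $(t,S)\in\mathcal K$. It also shows that $h(t)+J_b(|S|)<1$ unless $S$ is a multiple of an orthogonal matrix.

Conversely, let $(t,s)\in\mathcal B$ and $U\in\mathrm O(d)$. Then each cluster contains a node with $v_i=(t,sU)+o(1)$. If $h(t)+J_b(s)<1$, this is Lemma A.7 with $ae^{\theta_k}=t$ and $b\varphi_d'(\theta_l)=s$. Such points are dense in $\mathcal B$, so by compactness the statement holds simultaneously for all $(t,s,U)$.

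**The pivot and the labels.** By symmetry, assume that the first pivot is in $C_1$. It is a longest row. By the preceding statements and compactness, it is within $o(1)$ of a positive multiple of $[\cos\omega\,I,\ \sin\omega\,U]$. Here $U\in\mathrm O(d)$, and $\omega\in[0,\pi/2)$ is the angle of a farthest point of $\mathcal B$.

Since $d$ is fixed, $\Pi_1$ is within $o(1)$ of the projector onto the row space of this matrix. Also $\Pi_2=I-\Pi_1$. For a bounded row $x=[B_1,B_2]$, it follows that
$$|x\Pi_1|^2-|x\Pi_2|^2=\cos2\omega\,(|B_1|^2-|B_2|^2)+2\sin2\omega\,\langle B_1U,B_2\rangle+o(1).$$
Consider a node of either cluster with $v_i=(t,S)+o(1)$, where $(t,S)\in\mathcal K$. Put $s=|S|$ and $\psi=\arctan(s/t)$. By Cauchy–Schwarz, its margin in favor of the correct label is at least
$$(t^2+s^2)\cos(2\omega+2\psi)+o(1).$$
Equality holds for a node of $C_1$ with $S=-sU$.

If $\omega+\omega_{\max}<\pi/4$, all margins are positive. If $\omega+\omega_{\max}>\pi/4$, put $\psi=\min(\omega_{\max},\pi/2-\omega)$. By convexity, some $(t,s)\in\mathcal B$ has angle $\psi$. A node of $C_1$ with $v_i=(t,-sU)+o(1)$ then receives label $2$, while the pivot receives label $1$. So recovery fails.

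**Monotonicity in $b$.** For $s>0$, $J_b(s)$ is strictly decreasing in $b$. Hence $\omega_{\max}$ is strictly increasing.

For $c\in[0,1]$, let $t(c)\ge a$ solve $h(t)=1-c$, and let $s_b(c)\ge0$ solve $J_b(s)=c$. The farthest points of $\mathcal B$ are the points $(t(c),s_b(c))$ that maximize $t(c)^2+s_b(c)^2$. Since $J_b(s)=bJ_1(s/b)$, we have $s_b(c)=b\,s_1(c/b)$, where $s_1=J_1^{-1}$ is concave and increasing on $[0,\infty)$.

For $c>c'$, the difference $s_b(c)-s_b(c')=\int_{c'}^cs_1'(x/b)\,dx$ is therefore positive and nondecreasing in $b$. The sum $s_b(c)+s_b(c')$ is strictly increasing in $b$. So $s_b(c)^2-s_b(c')^2$ is strictly increasing in $b$.

It follows that for $b'>b$, every maximizing $c$ at $b'$ is at least every maximizing $c$ at $b$. The same then holds for the angles of the farthest points. Thus all farthest points satisfy $\omega+\omega_{\max}<\pi/4$ when $\beta<\beta_{\mathrm g}$, and all satisfy the reverse strict inequality when $\beta>\beta_{\mathrm g}$. The farthest points form a compact set, so these inequalities are uniform. This proves the threshold.

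**Comparison with $\beta_*$.** If $\alpha<4$, then $\beta_*\le d^2\alpha^2/4<d^2\alpha$. Theorem 5.3 applies to greedy pivots on both sides of $\beta_*$, so $\beta_{\mathrm g}=\beta_*$.

Now let $\alpha\to\infty$ with $\beta=r^2d^2\alpha^2/4$ and $r>0$ fixed. The constraint $h(t)\le1$ forces $t=a+O(\sqrt a)$. Since $J_1(s)\sim d^2s^2/2$ as $s\to0$, we have $s_b(1)\sim ra$. So $\mathcal B/a$ converges to the segment $\{1\}\times[0,r]$, and both angles tend to $\arctan r$. Hence $\beta_{\mathrm g}\sim\tan^2(\pi/8)\,d^2\alpha^2/4$. Corollary 5.4 gives $\beta_*\sim d^2\alpha^2/4$, and $\cot^2(\pi/8)=3+2\sqrt2$. ∎

## Appendix B. Proof of the lemmas in Appendix A

### B.1 Proof of Lemma A.1

We use two results of [4] on symmetric $N\times N$ matrices $Z$ with independent centered entries whose variances sum to at most $\sigma^2$ in each row.

- If the entries are Gaussian with variances at most $\sigma_*^2$, then $\mathbb E\|Z\|\lesssim\sigma+\sigma_*\sqrt{\log N}$ (Theorem 1.1).
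- If the entries are bounded by $1$, then $\mathbb P(\|Z\|\ge C\sigma+x)\le Ne^{-x^2/C}$ (Corollary 3.12 and Remark 3.13).

The part of $\Delta$ inside the clusters is $Z\otimes I_d$, with $N=n$ and $\sigma^2\le\rho mp(1-p)$. The second result bounds it as required.

For the part $\Delta_{\mathrm{out}}$ between clusters, we use a classical Gaussian comparison (see [16]). Let $G$ be $d\times d$ with independent $N(0,1/d)$ entries. Then $G=H(G^\top G)^{1/2}$ with independent factors, and the second factor has mean $c_dI$. If $s$ is a uniformly chosen singular value of $G$, then $\mathbb Es^2=1$ and $\mathbb Es^4=2+1/d$. Hölder's inequality gives $c_d=\mathbb Es\ge3^{-1/2}$. By Jensen's inequality, for independent copies, any seminorm $f$ and any increasing convex $\phi$,
$$\mathbb E\,\phi\big(f(H_1,H_2,\dots)\big)\le\mathbb E\,\phi\big(\sqrt3f(G_1,G_2,\dots)\big). \tag{B.1}$$

Condition on the graph. With probability $1-O(n^{-3})$, every node has $O(nq+L)$ neighbors outside its cluster. Let $Z'$ be $\Delta_{\mathrm{out}}$ with Gaussian blocks in place of the Haar blocks. The first result gives
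$$\mathbb E\|Z'\|\lesssim\sqrt{nq+L}+\sqrt{\log(nd)/d}\lesssim\sqrt{nq+L}.$$
The norm $\|Z'\|$ is a $\sqrt2$-Lipschitz function of standard Gaussians. Gaussian concentration and (B.1) give $\mathbb Ee^{u\|\Delta_{\mathrm{out}}\|}\le\exp(\sqrt3u\,\mathbb E\|Z'\|+3u^2)$ for $u>0$. Markov's inequality with $u=\sqrt L$ finishes the proof. ∎

### B.2 Proof of Lemmas A.2 and A.3

*Lemma A.2.* Talagrand's inequality ([18]; see [14, Chapter 7]) states that, for an absolute constant $C_0$,
$$\mathbb P(Z\ge\mathbb EZ+x)\le C_0\exp\Big(-\frac x{C_0b}\log\Big(1+\frac{bx}{\sigma^2+b\,\mathbb EZ}\Big)\Big).$$
Put $y=\mathbb EZ+\sigma\sqrt L$, and apply it with the larger bound $b'=b+y/L$. Then $\sigma^2+b'\mathbb EZ\le2b'y$. For $x=2e^\lambda y+4C_0b'L/\lambda$, the logarithm is at least $\lambda$, so the probability is at most $C_0n^{-4}$. ∎

*Lemma A.3.* Apply Lemma A.2 to $\xi_j=\Delta_{ij}W_j$, which has norm at most $b$. It suffices to show that $\sigma\sqrt L\le\eta_\star mp\|W\|/\sqrt m$ and $\mathbb EZ\lesssim\gamma_\star mp\,b$.

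Let $\star=\mathrm F$. For $|V|=1$, we have $\langle\xi_j,V\rangle=\langle\Delta_{ij},VW_j^\top\rangle$ and $\sum_j|VW_j^\top|^2\le\|W\|^2$. Since $\mathbb E\langle H,M\rangle^2=|M|^2/d^2$,
$$\sigma^2\le\big(p(1-p)+q/d^2\big)\|W\|^2 .$$
Also $\mathbb EZ^2=\sum_j\mathbb E|\xi_j|^2\le(\rho mp(1-p)+nq)b^2$.

Let $\star=\mathrm{op}$. The supremum defining $\sigma^2$ is attained at a functional $\xi\mapsto u^\top\xi v$ with unit vectors $u,v$. Since $\mathbb E(u^\top HW_jv)^2=\|W_jv\|^2/d$, we get $\sigma^2\le(p(1-p)+q/d)\|W\|^2$.

To bound $\mathbb EZ$, split the sum by cluster membership. Symmetrization and the matrix Rademacher series bound [19, Theorem 4.1.1] show that the terms with $\kappa(j)=\kappa(i)$ contribute $O(b\sqrt{mp(1-p)\log(nd)})$.

For the other terms, condition on the $N$ neighbors of $i$ outside its cluster, and stack their $W_j$ into a matrix $W'$. By (B.1) and Chevet's inequality [20, Section 8.7], the conditional expected norm is $O(\|W'\|+\|W'\|_{\mathrm F}/\sqrt d)=O(b\sqrt N)$. Finally, $\mathbb E\sqrt N\le\sqrt{nq}$. ∎

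### B.3 Proof of Lemma A.4

The operator used here is, up to normalization, the classical one from the theory of zonal polynomials [17, Chapter 7]. We derive the properties we need.

For $M\in\mathbb R^{d\times d}$, let $y_1,\dots,y_d$ be the eigenvalues of $MM^\top$. Let $e_r$ be their elementary symmetric polynomials, with $e_0=1$ and $e_r=0$ for $r>d$. Put $F_k(M)=\mathbb E[\operatorname{tr}(M^\top H)^{2k}]/(2k)!$.

By invariance of Haar measure, $F_k$ is a homogeneous symmetric polynomial of degree $k$ in $y$. So it expands in the basis $e_\pi=\prod_je_{\pi_j}$, where $\pi$ runs over partitions of $k$ with parts at most $d$. We show that all coefficients are nonnegative.

Let $Z$ be a standard Gaussian $d\times d$ matrix, and define
$$\mathcal Df(M)=\frac{\mathrm d^2}{\mathrm dt^2}\,\mathbb Ef(M+tZM)\Big|_{t=0}.$$
For fixed $H$, we have $\mathbb E_Z[\operatorname{tr}((ZM)^\top H)^2]=e_1$. Hence
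$$\mathcal DF_k=e_1F_{k-1},\qquad F_0=1. \tag{B.2}$$
The product rule reads $\mathcal D(fg)=f\mathcal Dg+g\mathcal Df+2\mathcal G(f,g)$, where $\mathcal G$ is a derivation in each argument. For symmetric polynomials in $y$, evaluating at a diagonal $M$ gives $\mathcal G(f,g)=4\sum_iy_i^2\,\partial_{y_i}f\,\partial_{y_i}g$.

We need two identities, the second for $r\ge s$:
$$\mathcal De_r=2r(d-r+1)e_r,\qquad \tfrac14\mathcal G(e_r,e_s)=s\,e_re_s-\sum_{t=1}^s(r-s+2t)\,e_{r+t}e_{s-t}. \tag{B.3}$$

For the first, write $e_r=\sum_{I,J}M_{I,J}^2$ as the sum of squared $r\times r$ minors. A minor is linear in each row, and the rows of $ZM$ are independent and centered, so $\mathcal DM_{I,J}=0$. It follows that
$$\mathcal D(M_{I,J}^2)=2rM_{I,J}^2+2\sum_{c\in I,\ c'\notin I}M_{(I\setminus\{c\})\cup\{c'\},J}^2 .$$
Summing over $I,J$ gives the identity.

For the second, the left side is $\sum\#(I\cap J)\,y^Iy^J$, summed over index sets of sizes $r$ and $s$. Take a monomial with $c$ squared variables and $N=r+s-2c$ linear ones, and put $u=s-c$. Its coefficient on the left is $c\binom Nu$. On the right it is $s\binom Nu-\sum_{j<u}(N-2j)\binom Nj$. These agree, because $(N-2j)\binom Nj=(j+1)\binom N{j+1}-j\binom Nj$ makes the sum telescope to $u\binom Nu$.

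By (B.3) and the product rule,
$$\mathcal De_\pi=c_\pi e_\pi-\sum_{\pi'}c_{\pi\pi'}e_{\pi'},\qquad c_\pi>0,\quad c_{\pi\pi'}\ge0,$$
where each $\pi'$ has a strictly larger sum of squared parts than $\pi$. So in each degree $k\ge1$, the matrix of $\mathcal D$ is triangular with positive diagonal and nonpositive other entries. Its inverse is entrywise nonnegative. By (B.2) and induction, every $F_k$ has nonnegative coefficients.

If $|V|=1$, then $e_1(V)=d$, and Maclaurin's inequality gives $e_r(V)\le\binom dr=e_r(I)$. Hence $F_k(V)\le F_k(I)$. Odd moments vanish, so the exponential bound follows.

If moreover $V\notin\mathrm O(d)$, then $d\ge2$ and $e_2(V)<e_2(I)$. We have $F_1=e_1/(2d)$ and $\mathcal D(e_1^2)=(4d+8)e_1^2-16e_2$. So $e_2$ has a positive coefficient in $F_2$, which gives strictness. ∎

### B.4 Proof of Lemma A.5

The projectors $P_t$ and $\bar P_t$ have equal rank. In either norm,
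$$\|P_t-\bar P_t\|_\star^2\le2\|\bar P_t(I-P_t)\|_\star^2\le2\sum_{k\le t}\|E_k(I-P_t)\|_\star^2\le2t\epsilon^2 .$$
The last step uses $I-P_t=(I-P_k)(I-P_t)$. Applying this bound at steps $k$ and $k-1$ proves the second claim. ∎

### B.5 Proof of Lemma A.6

For $l\ne\kappa(i)$, apply Lemma A.2 to $S_{il}$, with $b=1$, $\sigma^2=m_lq/d^2$ and $\mathbb EZ\le\sqrt{m_lq}=o(mp)$. Apply it also to $T_i-\mathbb ET_i$, with $\mathbb EZ\le\sigma\le\sqrt{\rho mp}$. Taking $\lambda=1$ gives (i). Letting $\lambda\to\infty$ slowly gives (ii).

For (iii), admissible vectors are bounded because $\nu\ge L$. By (2.1), the partial derivatives of $\chi_k$ are $O(\nu)$ on the admissible set. By (i), both sides of (iii) are thus $O(\nu)$-Lipschitz in $\boldsymbol\theta$. A grid of mesh $\epsilon L/\nu$ has bounded size. So it suffices to treat one deterministic $\boldsymbol\theta$, with error $O(\epsilon L)$ for an arbitrary fixed $\epsilon\in(0,1)$.

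For fixed $V_l$ with $|V_l|=1$, independence and Lemma A.4 give
$$\mathbb E\exp\Big(\theta_kT_i+\sum_{l\ne k}\theta_l\langle V_l,S_{il}\rangle\Big)\le e^{\chi_k(\boldsymbol\theta)+1}.$$
Therefore
$$\mathbb P\Big(\theta_kT_i+\sum_{l\ne k}\theta_l\langle V_l,S_{il}\rangle>(1+\epsilon)L+\chi_k(\boldsymbol\theta)\Big)\le e\,n^{-1-\epsilon}. \tag{B.4}$$

Suppose $d^2\le\gamma L$. Let each $V_l$ range over an $\epsilon$-net of the unit sphere. There are at most $(3/\epsilon)^{Kd^2}=n^{o(1)}$ choices, so (B.4) allows a union bound over these choices and all nodes. By (i), replacing $\max_{V_l}\langle V_l,S_{il}\rangle$ with $|S_{il}|$ costs $O(\epsilon L)$.

Suppose instead $d^2>\gamma L$. Then $mqL/d^2\le mq/\gamma\le\gamma(mp)^2$, so (ii) gives $\sum_{l\ne k}\theta_l|S_{il}|=o(L)$. Now use (B.4) with $\theta_l$ replaced by $0$ for $l\ne k$, which does not increase $\chi_k$. ∎

### B.6 Proof of Lemma A.7

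We decouple the nodes as in [1]. Take $\mathcal H\subset C_k$ of size $\lceil m/L\rceil$. For $i\in\mathcal H$, let $T_i'$ count the neighbors of $i$ in $C_k\setminus\mathcal H$. For fixed $\delta>0$,
$$\mathbb P(T_i-T_i'\ge\delta mp)\le\big(2e/(\delta L)\big)^{\delta mp}=o(n^{-1}).$$
So we may replace $T_i$ by $T_i'$. The tuples $(T_i',(S_{il'})_{l'\ne k})$, for $i\in\mathcal H$, are independent and identically distributed.

Tilt the law of one tuple by $\exp(\theta_kT_i'+\theta_l\langle U,S_{il}\rangle)$. Its summands remain independent. The tilted ones have normalizing constants $1+\zeta_k$ and $1+\zeta_l$, where
$$\zeta_k=p(e^{\theta_k}-1),\qquad \zeta_l=q(\varphi_d(\theta_l)-1).$$
By (2.1) and the definition of $\nu$, both are $O(L/m)$. So the logarithm of the total normalizing constant is $\chi_k(\boldsymbol\theta)+O(1)$.

The matrix $\mathbb E[He^{\theta\langle I,H\rangle}]$ commutes with $\mathrm O(d)$, so it equals $\varphi_d'(\theta)I$. By invariance, $\mathbb E[He^{\theta\langle U,H\rangle}]=\varphi_d'(\theta)U$. Since $\bar T,\bar S=O(\nu)$, the tilted means of $T_i'$, $S_{il}$ and the other $S_{il'}$ are $\bar T+o(\nu)$, $\bar SU+o(\nu)$ and $0$. The total tilted variance in $|\cdot|$ is at most the tilted expected number of edges, which is $O(mp+nq)=o(\nu^2)$.

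Let $\mathcal E$ be the event that all these quantities lie within $\delta\nu$ of $\bar T$, $\bar SU$ and $0$ respectively. By Chebyshev's inequality, its tilted probability is at least $1/2$ for large $n$. Undoing the tilt and using (A.1),
$$\mathbb P(\mathcal E)\ge\tfrac12\exp\big(\chi_k(\boldsymbol\theta)-\theta_k\bar T-\theta_l\bar S-2B\delta L-O(1)\big)\ge n^{-1+\epsilon/2}$$
for small $\delta$ and large $n$. There are $n^{1-o(1)}$ independent trials, so w.h.p. one succeeds. Letting $\delta\to0$ slowly completes the proof. ∎

## References

[1] E. Abbe, A. S. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62 (2016).

[2] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48 (2020).

[3] C. Bajaj, T. Gao, Z. He, Q. Huang, Z. Liang. SMAC: Simultaneous mapping and clustering using spectral decompositions. *ICML* (2018).

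[4] A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).

[5] S. Chen, X. Cheng, A. M.-C. So. Non-convex joint community detection and group synchronization via generalized power method. *AISTATS* (2024). arXiv:2112.14204.

[6] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78 (2025).

[7] A. Damle, V. Minden, L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.

[8] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7 (1970).

[9] A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *RANDOM* (2006).

[10] K. Fan, A. J. Hoffman. Some metric inequalities in the space of matrices. *Proc. Amer. Math. Soc.* 6 (1955).

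[11] Y. Fan, Y. Khoo, Z. Zhao. Joint community detection and rotational synchronization via semidefinite programming. arXiv:2105.06031.

[12] Y. Fan, Y. Khoo, Z. Zhao. A spectral method for joint community detection and orthogonal group synchronization. *SIAM J. Matrix Anal. Appl.* 44 (2023). arXiv:2112.13199.

[13] Y. Fan, Z. Zhao. Information limits of joint community detection and finite group synchronization. arXiv:2412.16387.

[14] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[15] S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. arXiv:2008.05341.

[16] M. B. Marcus, G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis.* Princeton University Press, 1981.

[17] R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.

[18] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126 (1996).

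[19] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28 (2018).
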